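# Tight Bounds for Interior Point Strategy Improvement in Controlled Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Controlled Linear Programming Problem (CLPP) of Björklund, Svensson, and Vorobyov, a controller picks one monotone linear constraint for each of $n$ variables, so as to maximize the optimum of the resulting linear program. These authors proposed interior point strategy improvement, which moves through mixed strategies. They asked whether it has an advantage over discrete switching, and whether it can make exponentially many discretization steps. We answer both questions for systems whose values are bounded above.

Starting from a pure strategy, any $k$ attractive interior point switches can be matched by at most $2nk$ attractive single switches between pure strategies. With two options per variable the factor is $n$, and this is asymptotically tight. In the worst case the interior gives no gain at all. For any numbers of options $d_1,\dots,d_n\ge2$ we construct a polynomial-size system with strong duality, in which every stable strategy is optimal. From one of its pure strategies, *every* sequence of attractive switches to the optimum, mixed or pure, has length at least $d_1\cdots d_n-1$, the length of an exhaustive search.

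We also construct Longest-Shortest Paths instances, with $4n+2$ vertices and with zero-weight loops, on which the interior point method can reach the optimum from a given start, but only by making exactly $2^n-1$ discretization steps. All the bounds are unconditional. They concern switching algorithms, not the complexity of the problem itself.

**Contents.** 1 Introduction. 2 Controlled Linear Programs and Their Switches. 3 Discrete Switches Simulate Interior Point Switches. 4 Strong Duality Does Not Prevent Exhaustive Search. 5 Univariate Systems with One Doubling Constraint. 6 Discretization. 7 Conclusions.

## 1 Introduction

In linear programming, polynomial algorithms were found by leaving the boundary of the feasible region. It is natural to try the same for strategy improvement in games, where the interior consists of mixed strategies [14]. Björklund, Svensson, and Vorobyov [5] developed this idea for the Controlled Linear Programming Problem (CLPP), which contains mean payoff, discounted, and simple stochastic games.

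In their method each controlled variable is bounded by a convex combination of its optional constraints. The combination may be changed whenever this relaxes the bound at the current optimal solution. Such a change is an *attractive switch*. When none is left, the strategy is *stable*. It is then rounded to a pure strategy, and switching resumes. A small example shows what the rounding can do.

**A Discretization Step.** Let $x$ have the options $x\le1$ and $x\le p$, and let $p\le x$ and $p\le4$ be compulsory. The even mixture $x\le(1+p)/2$ gives $x=p=1$. Both options then have value $1$, so the mixture is stable. Rounding it to the second option raises both variables to $4$.

Problem 3 in [5, Section 8] raises two questions. How much can the interior gain over discrete switching? Can the number of discretization steps be exponential? The authors hoped that it cannot, at least in the restricted cases of the CLPP. We give the following answers for bounded systems with $n$ controlled variables.

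1. *The gain is at most linear.* From a pure strategy, $k$ attractive mixed switches are matched by $2nk$ attractive single pure switches, or $nk$ if each variable has two options (Theorem 3.5). The latter factor is asymptotically tight (Theorem 5.1). If flat switches are allowed too, discrete switching keeps up with any method that follows a polygonal path in the feasible region (Theorem 3.4).

2. *The worst case is exactly exhaustive search.* With $d_1,\dots,d_n$ options, $d_1\cdots d_n-1$ switches may be necessary, however they are chosen (Theorem 4.2). This happens even with strong duality and with every stable strategy optimal. No larger bound is possible when attractive switches can reach the optimum.

3. *Exponentially many discretization steps can be forced with unit coefficients.* We do this in the Longest-Shortest Paths (LSP) problem, using zero-weight loops (Theorem 6.2). Without such loops, discretization never changes the value (Proposition 6.1). Allowing arbitrary flat switches restores short sequences for LSP (Proposition 6.5), but not if one constraint has coefficient $2$ (Theorem 5.2).

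**Lower Bounds for Strategy Improvement.** The known bounds for games and Markov decision processes, such as [7, 9, 10], concern particular switching rules. They cannot hold for all rules, because in these problems a well-chosen sequence has at most $n$ switches. Instances on which every improving sequence is exponential are known for other local search problems [15]. Closest to Theorem 4.2 are the programs of Gawlitza and Monniaux [11], on which max-strategy iteration takes exponentially many steps. These use guarded transitions, and mixed strategies are not considered.

**Interior Point Methods.** Allamigeon, Benchimol, Gaubert, and Joswig [1] bounded path-following methods from below by counting the straight segments needed to stay near the central path. This count, the straight line complexity, also gives upper bounds [2], and it was recently shown to be exponential for Markov decision processes [18]. Since path following is weakly polynomial, such examples need numbers of superpolynomial length. Interior point methods for the complementarity formulation of discounted games are analyzed in [12].

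**Novelty.** To our knowledge, neither question of [5] has been answered before. We borrow the idea of counting segments from [1, 2]. Here the segments may lie anywhere in a nonconvex feasible region, and all numbers have polynomial length. Repeated folding is the usual way to produce exponentially many linear pieces [16]. Its implementation by a shifted maximum and minimum follows Fearnley, Ibsen-Jensen, and Savani [8]. The Gray code order recalls Klee and Minty [13], and the two-vertex loops of Section 6 recall Friedmann's cycle gadgets [9].

Our lower bounds do not show that the instances are hard for other algorithms. Those of Section 4, for example, are solved by bisection. For recent progress on general monotone fixed point problems, see [3, 17].

## 2 Controlled Linear Programs and Their Switches

In this section we recall the setting of [5] and prove the few basic facts that we need.

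### 2.1 Systems and Strategies

A *system* has finitely many real variables. Each variable $x_v$ has at least one constraint $x_v\le\ell(x)$, where $\ell$ is affine and its linear coefficients are nonnegative. Of the variables, $n$ are *controlled*. The $d_i$ constraints of a controlled variable $x_i$ are its *options*, written $x_i\le\ell_i^a(x)$. The constraints of the other variables are *compulsory*.

A *choice* for $x_i$ is a probability vector $\lambda_i$ on its options. It stands for the single constraint
$$x_i\le\sum_a\lambda_i^a\,\ell_i^a(x).$$
A *strategy* $\lambda$ makes a choice for every controlled variable. It is *pure* if each choice is one option. Let $X(\lambda)$ be the polyhedron defined by the chosen and the compulsory constraints. The strategy is *admissible* if $X(\lambda)\ne\emptyset$.

Let $F_v(x)$ be the largest right-hand side for $x_v$ if this variable is controlled, and the smallest otherwise. The map $F$ is monotone. The *feasible region*
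$$X=\{x: x\le F(x)\}$$
is the union of the sets $X(\sigma)$ over pure $\sigma$, and it contains every $X(\lambda)$. The CLPP asks for the maximum of $1^Tx$ over $X$. The dual CLPP of [5] asks for the minimum of $1^Tx$ over $\{x:x\ge F(x)\}$. *Strong duality* means that the two optima agree.

A system is *bounded* if $X$ is nonempty and bounded above. **All systems in this paper are bounded.** In an *LSP instance* [4], every constraint has the form $x_u\le x_v+w$, apart from a sink constraint $x_0\le0$. We view these constraints as weighted edges of a graph.

**Lemma 2.1** *The set $X$ has a greatest element $x^*$. For admissible $\lambda$, the set $X(\lambda)$ has a greatest element $\operatorname{val}(\lambda)$. At this point, every chosen constraint, and some constraint of every uncontrolled variable, holds with equality.*

**Proof.** By monotonicity, these sets are closed under the componentwise maximum $\vee$. They are also closed and bounded above. Hence $1^Tx$ attains its maximum on each of them, and a maximizer is a greatest element. If all constraints of a variable were strict there, the variable could be increased. □

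A strategy is *optimal* if its value is $x^*$.

### 2.2 Switches and Runs

**Definition 2.2** *Let $\lambda$ be admissible and $y=\operatorname{val}(\lambda)$. A* switch *changes the choices of one or more variables. It is* single *if it changes one choice, and* pure *if it goes between pure strategies. It is* safe *if $y$ satisfies all the new constraints, and* attractive *if $y$ satisfies them all strictly. A strategy with no attractive switch is* stable.

By Lemma 2.1, this notion of attractiveness is that of [5, Definition 5.1]. Safe switches combine attractive changes with *flat* ones, whose new constraint is tight at $y$. A strategy is stable exactly when its value is a fixed point of $F$.

**Lemma 2.3** *Let $\lambda\to\lambda'$ be a safe switch. Then $\operatorname{val}(\lambda)\le\operatorname{val}(\lambda')$, and the segment between these points lies in $X(\lambda')\subseteq X$. If the switch is attractive, the two points differ, and the new constraints are strict on the segment, except at $\operatorname{val}(\lambda')$.*

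**Proof.** Both endpoints lie in the convex set $X(\lambda')$, and the second is its greatest element. After an attractive switch, the new constraints are strict at the first endpoint and tight at the second. □

If $\lambda$ is stable, every option of positive weight is tight at $\operatorname{val}(\lambda)$. This gives the rounding of [5, Theorem 5.3], which is a safe switch.

**Definition 2.4** *A* discretization step *applies to a stable strategy that is not pure. It replaces every choice by one of its options of positive weight. A* run *is a finite sequence of attractive switches and discretization steps.*

We place no limit on the computation used to select the steps of a run.

## 3 Discrete Switches Simulate Interior Point Switches

In this section we show that single switches can keep up with a point moving through $X$. The idea is to wait until the moving point catches up with the current value in some coordinate, and to switch only there.

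### 3.1 Tracking a Path

**Definition 3.1** *Let $\gamma:[0,1]\to X$ be continuous and let $\lambda$ be a strategy. A* schedule *for $\gamma$, starting at $\lambda$, gives a strategy $\rho(t)$ with $\gamma(t)\in X(\rho(t))$ for each $t$. Each $\rho_i$ must be a right-continuous step function with finitely many steps.*

*The* changes *of $\rho_i$ are its jumps, together with time $0$ if $\rho_i(0)\ne\lambda_i$. The schedule is* strict *if, for every $i$, the point $\gamma(t)$ satisfies the constraint $\rho_i(t)$ strictly from the first change of $\rho_i$ onward.*

**Lemma 3.2 (Tracking)** *Let $\lambda$ be admissible and $\gamma(0)\le\operatorname{val}(\lambda)$. Suppose $\gamma$ has a schedule starting at $\lambda$ with $L$ changes in total. Then at most $L$ safe single switches, each to a choice from the schedule, lead from $\lambda$ to a strategy of value at least $\gamma(1)$. If the schedule is strict, these switches are attractive.*

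**Proof.** Let $\lambda'$ be the current strategy and $y=\operatorname{val}(\lambda')$. Let $t$ be the largest time such that $\gamma\le y$ on $[0,t]$. If $t=1$, we stop. Otherwise put
$$I=\{v:y_v=\gamma_v(t)\}.$$
We claim that $\lambda'_i\ne\rho_i(t)$ for some controlled $i\in I$.

Suppose not. For every $t'>t$ close enough to $t$, we have $\rho(t')=\rho(t)$, and $\gamma_v(t')<y_v$ for all $v\notin I$. Consider the point $y\vee\gamma(t')$. For $v\notin I$ its coordinate is $y_v$, so it satisfies the constraints of $x_v$ under $\lambda'$ by monotonicity. For $v\in I$ both $y$ and $\gamma(t')$ satisfy those constraints, and hence so does their maximum. Thus $y\vee\gamma(t')\in X(\lambda')$, which gives $\gamma(t')\le y$. This contradicts the choice of $t$.

Switch such a variable $x_i$ to $\rho_i(t)$, and let $\ell$ be the new right-hand side. Then
$$\ell(y)\ge\ell(\gamma(t))\ge\gamma_i(t)=y_i,\tag{1}$$
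so the switch is safe. Neither $y$ nor $t$ decreases as we repeat this step.

Before the switch, $\lambda'_i$ was either $\lambda_i$ or the value of $\rho_i$ at the previous switch of $x_i$. So $\rho_i$ has changed since then, and we charge the switch to that change. No change is charged twice. For a strict schedule, the second inequality in (1) is strict. □

### 3.2 Two Options per Segment Suffice

**Lemma 3.3** *Let $\sigma$ be pure, and let $\gamma$ be a polygonal path in $X$ with $\gamma(0)\in X(\sigma)$.*

1. *The path has a schedule of pure strategies, starting at $\sigma$, with at most two changes per variable and segment. A variable with two options needs at most one.*
2. *Suppose that for each $i$ the option $\sigma_i$ holds on some initial segments (possibly none or all), and at each point of the remaining segments some option of $x_i$ holds strictly. Then the schedule can be chosen strict.*

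**Proof.** Fix $i$. The slack $s_a(t)=\ell_i^a(\gamma(t))-\gamma_i(t)$ of each option is affine on each segment. We treat the segments $[t_0,t_1]$ in order.

For (1), the current option has nonnegative slack at $t_0$. Keep it if its slack stays nonnegative. Otherwise the slack has a zero $\tau$ and is negative on $(\tau,t_1]$. The closed sets $\{s_a\ge0\}$ of the other options then cover $[\tau,t_1]$.

Each of these sets meets $[\tau,t_1]$ in an initial or a final subinterval, possibly empty. The longest initial one and the longest final one therefore cover it. By connectedness, either one of them suffices or they share a point. Change the option at $\tau$, and if necessary again at that point. If there is only one other option, one change suffices.

For (2), keep $\sigma_i$ on the initial segments, and afterwards for as long as its slack is nonnegative. Keep any later option for as long as its slack is positive. When the current option must be dropped, at time $\tau$, its slack is nonpositive on $[\tau,t_1]$. So the relatively open sets $\{s_a>0\}$ of the other options cover this interval, and the same argument applies. The last option chosen has positive slack at $t_1$, as needed for the next segment. □

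### 3.3 The Simulation

Lemmas 3.2 and 3.3(1) give the following at once.

**Theorem 3.4** *Let $\sigma$ be an admissible pure strategy. Suppose a polygonal path in $X$ with $k$ segments leads from $\operatorname{val}(\sigma)$ to a point $x$. Then at most $2nk$ safe single pure switches lead from $\sigma$ to a strategy of value at least $x$. If every controlled variable has two options, $nk$ switches suffice.* □

The path need not be monotone. Conversely, by Lemma 2.3, any $k$ safe switches trace a path with at most $k$ segments. So the least number of safe switches to the optimum equals the least number of segments, up to a factor $2n$.

To avoid flat switches, we first perturb the path.

**Theorem 3.5** *Suppose $k$ attractive switches lead from a pure strategy $\sigma$ to a strategy $\lambda$. Then at most $2nk$ attractive single pure switches lead from $\sigma$ to a strategy $\sigma'$ with $\operatorname{val}(\sigma')\ge\operatorname{val}(\lambda)$. If every controlled variable has two options, $nk$ switches suffice.*

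**Proof.** Let the strategies be $\sigma=\lambda^0,\dots,\lambda^k=\lambda$, with values $x^0,\dots,x^k$. For $0<\varepsilon<1$ define
$$u^0=x^0,\qquad u^j=(1-\varepsilon)x^j+\varepsilon u^{j-1}.$$
Then $u^j\to x^j$ as $\varepsilon\to0$. We claim that, for small $\varepsilon$, both $u^{j-1}$ and $u^j$ lie in $X(\lambda^j)$. We claim further that both strictly satisfy the chosen constraint of every variable switched in steps $1,\dots,j$.

Consider $u^{j-1}$ first. For constraints unchanged in step $j$, the claim follows by induction, starting from $u^0\in X(\sigma)$. The changed constraints are strict at $x^{j-1}$, and hence at $u^{j-1}$ for small $\varepsilon$. The claim for $u^j$ follows because it is a convex combination of $x^j\in X(\lambda^j)$ and $u^{j-1}$, with positive weight on the latter.

Thus the polygonal path $u^0,\dots,u^k$ lies in $X$. A mixed constraint can be strict only where one of its options is strict, so Lemma 3.3(2) applies. Lemma 3.2 gives a sequence of the required kind and length, ending with value at least $u^k$. There are finitely many pure strategies, so one final strategy $\sigma'$ occurs for arbitrarily small $\varepsilon$. It satisfies $\operatorname{val}(\sigma')\ge x^k$. □

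**Corollary 3.6** *If attractive switches can lead from a pure strategy to the optimum, then at most $d_1\cdots d_n-1$ attractive single pure switches can.*

**Proof.** Apply Theorem 3.5. By Lemma 2.3, no strategy is visited twice. □

## 4 Strong Duality Does Not Prevent Exhaustive Search

In this section we show that Corollary 3.6 is exact. We confine the feasible region to a narrow band around a zigzag that has one straight piece for each pure strategy.

### 4.1 Systems with One Feedback Variable

Suppose that the variables other than $z$ can be ordered so that the constraints of each have only $z$ and earlier variables on the right. For $\zeta\in\mathbb R$, let $\xi(\zeta)$ be the point obtained by setting $z=\zeta$ and evaluating $x_v=F_v(x)$ in that order. The map $\xi$ is nondecreasing and piecewise linear.

**Lemma 4.1** *Suppose that $F_z(\xi(\zeta))=\min\{M,\ \zeta+m(\zeta)\}$, where $M$ is a constant and $m\ge0$.*

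1. *Every point of $X$ with $z=\zeta$ is at most $\xi(\zeta)$, and $\xi(\zeta)\in X$ for $\zeta\le M$. The system is bounded and $x^*=\xi(M)$.*
2. *If $m>0$ everywhere, then strong duality holds and every stable strategy is optimal.*

**Proof.** The first assertion follows by induction along the order. The point $\xi(\zeta)$ is feasible exactly when $\zeta\le F_z(\xi(\zeta))$, that is, when $\zeta\le M$. Every feasible point with $z=\zeta$ satisfies $\zeta\le F_z(\xi(\zeta))\le M$. This proves (1).

If $x\ge F(x)$ and $z=\zeta$ at $x$, the same induction gives $x\ge\xi(\zeta)$. Hence $\zeta\ge\min\{M,\zeta+m(\zeta)\}$. For $m>0$ this forces $\zeta\ge M$, so $x\ge x^*$. Since $x^*$ is a fixed point, it is also the dual optimum, and it is the only fixed point. □

### 4.2 The Exact Lower Bound

**Theorem 4.2** *Let $d_1,\dots,d_n\ge2$ and $D=d_1\cdots d_n$. There is a bounded system with the following properties.*

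1. *It has $3n+3$ variables, at most $3\sum_i d_i+4$ constraints, and rational data of $O(\log D)$ bits each. Its $n$ controlled variables have $d_1,\dots,d_n$ options.*
2. *Strong duality holds, and every stable strategy is optimal.*
3. *All pure strategies are admissible. They can be numbered $\sigma_1,\dots,\sigma_D$ so that every polygonal path in $X$ from $\operatorname{val}(\sigma_j)$ to $x^*$ has at least $D-j$ segments.*

*In particular, every sequence of safe switches from $\sigma_1$ to an optimal strategy has length at least $D-1$.*

**Proof.** *Folding.* Put $L_i=d_{i+1}\cdots d_n$, so that $L_0=D$ and $L_n=1$. For $1\le i\le n$, cut the real line at $L_i,2L_i,\dots,(d_i-1)L_i$. Number the pieces $a=0,\dots,d_i-1$.

Let $\varphi_i$ and $h_i$ be the continuous functions that vanish at $0$ and have slopes $(-1)^a$ and $2a+1$, respectively, on piece $a$. At each cut, the slope of $h_i$ rises by $2$ and that of $\varphi_i$ changes by $\pm2$. Hence $h_i$, $h_i-\varphi_i$, and $h_i+\varphi_i$ are all convex. Their slopes lie in $[0,2d_i]$.

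Define $g_0(\zeta)=\zeta$ and $g_i=\varphi_i\circ g_{i-1}$. By induction, on $[0,D]$ the value $g_i(\zeta)$ is the distance from $\zeta$ to $2L_i\mathbb Z$. In particular, $g_n$ is the distance to the nearest even integer.

*The system.* The controlled variables are $H_1,\dots,H_n$. The others are $z$ and $P_i,N_i$ for $0\le i\le n$. Put $K_0=1$ and $K_i=4d_iK_{i-1}$. At level $i$, for an affine function $\ell(g)=\alpha g+\beta$ with $0\le\alpha\le2d_i$, write
$$\ell^+=\alpha P_{i-1}+(2d_i-\alpha)K_{i-1}z+\beta,\qquad
\ell^-=\alpha N_{i-1}+(2d_i-\alpha)K_{i-1}z-\beta.$$
Both expressions have nonnegative coefficients. The constraints are
$$\begin{aligned}
&P_0\le2z,\qquad N_0\le0,\\
&H_i\le\ell^+ &&\text{for each affine piece $\ell$ of $h_i$ (the options)},\\
&P_i\le H_i+\ell^- &&\text{for each affine piece $\ell$ of $h_i-\varphi_i$},\\
&N_i\le H_i+\ell^- &&\text{for each affine piece $\ell$ of $h_i+\varphi_i$},\\
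&z\le D,\qquad z\le\frac{P_n+N_n+1/4}{2K_n}.
\end{aligned}$$
Since $K_n=4^nD\le D^3$, property (1) holds.

We claim that at $\xi(\zeta)$, for every real $\zeta$,
$$P_i=K_i\zeta+g_i(\zeta),\qquad N_i=K_i\zeta-g_i(\zeta).\tag{2}$$
This holds for $i=0$. Assume it for $i-1$, and write $g=g_{i-1}(\zeta)$. Then $\ell^\pm=K_i\zeta/2\pm\ell(g)$. A convex piecewise linear function is the maximum of its affine pieces. Hence $H_i=K_i\zeta/2+h_i(g)$, and
$$P_i=K_i\zeta+h_i(g)-(h_i-\varphi_i)(g),\qquad
N_i=K_i\zeta+h_i(g)-(h_i+\varphi_i)(g).$$
This proves the claim. Lemma 4.1 now applies with $M=D$ and $m=1/(8K_n)$. It gives boundedness and property (2).

*The band.* Consider the linear function $E(x)=P_n-K_nz$. At every point of $X$, Lemma 4.1 and (2) give $P_n\le K_nz+g_n(z)$ and $N_n\le K_nz-g_n(z)$. The last constraint gives $P_n+N_n\ge2K_nz-1/4$. Therefore
$$g_n(z)-\tfrac14\le E(x)\le g_n(z)\qquad\text{for all }x\in X.\tag{3}$$

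Let $j$ be an integer with $1\le j<D$. We claim that no segment in $X$ has points with both $z=j-\frac12$ and $z=j+\frac12$. By (3), $E\in[\frac14,\frac12]$ at two such points, and hence also at their midpoint. But there $z=j$, so (3) puts $E$ in $[-\frac14,0]$ or in $[\frac34,1]$. This is a contradiction.

*Counting.* Prescribe the piece containing $g_{i-1}(\zeta)$ at each of the first $k$ levels. By induction, the points $\zeta\in[0,D]$ that comply form an interval of length $L_k$, which $g_k$ maps isometrically onto $[0,L_k]$. Taking $k=n$ identifies the pure strategies with the intervals $[j-1,j]$. Let $\sigma_j$ be the strategy of the $j$th interval. For $\zeta$ in this interval it selects a best option at every level, so $\xi(\zeta)\in X(\sigma_j)$.

Let $j<D$. The convex set $X(\sigma_j)$ contains $\xi(j-\frac12)$, so the claim about segments gives $z<j+\frac12$ at $\operatorname{val}(\sigma_j)$. By the same claim and induction, a polygonal path from this point has $z<j+k+\frac12$ after $k$ segments, whenever $j+k<D$. Since $z=D$ at $x^*$, property (3) follows. The last assertion follows from Lemma 2.3. □

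**Remark.** The subexponential algorithms of [5, Section 5.1] use optimality of stable strategies in subsystems from which options have been deleted. Theorem 4.2 shows that assuming it for the given system alone is not enough, even together with strong duality. □

### 4.3 Curved Steps Do Not Help

**Corollary 4.3** *In this system, suppose a continuous path in $X$ from $\operatorname{val}(\sigma_1)$ to $x^*$ consists of $k$ polynomial arcs of degree at most $\Delta$. Then $k\Delta\ge D-2$.*

**Proof.** Look at the first times at which $z=2,3,\dots,D$. By (3), the value of $E$ is alternately at most $0$ and at least $3/4$. Choose $c\in(0,3/4)$ so that $E$ is not identically $c$ on any arc. The path meets $E=c$ at least $D-2$ times, and each arc does so at most $\Delta$ times. □

## 5 Univariate Systems with One Doubling Constraint

In this section every right-hand side has at most one variable, and every such variable has coefficient $1$, with a single exception. The systems belong to both classes of [5, Section 7]: integer coefficients and rational univariate.

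### 5.1 The Family

Let $r,s\ge1$ and $\delta\in\{0,\frac12\}$. Put $A=r2^s$ and $c_j=2j-r-1$. The system $U(r,s,\delta)$ has $n=r+s$ controlled variables, $P_1,\dots,P_s$ and $y_1,\dots,y_r$, with two options each:
$$\begin{aligned}
&P_0\le2z,\qquad N_0\le0,\\
&P_i\le P_{i-1}-A/2^i\quad\text{or}\quad P_i\le N_{i-1}-A/2^i &&(1\le i\le s),\\
&N_i\le P_{i-1}+A/2^i\quad\text{and}\quad N_i\le N_{i-1}+A/2^i &&(1\le i\le s),\\
&y_j\le P_s-c_j\quad\text{or}\quad y_j\le N_s+c_j &&(1\le j\le r),\\
&z\le A,\qquad z\le y_j+\delta &&(1\le j\le r).
\end{aligned}$$

In this section let $g_0(\zeta)=\zeta$ and $g_i=|g_{i-1}|-A/2^i$. By induction, at $\xi(\zeta)$ we have
$$P_i=\zeta+g_i(\zeta),\qquad N_i=\zeta-g_i(\zeta),\qquad y_j=\zeta+|g_s(\zeta)-c_j|.$$
Lemma 4.1 applies with $M=A$ and $m=\delta+\min_j|g_s-c_j|$. In particular, on $X$,
$$P_s\le z+g_s(z),\qquad N_s\le z-g_s(z).\tag{4}$$

On $[-A,A]$ the function $g_i$ has $2^i$ linear pieces of slope $\pm1$, each with range $[-A/2^i,A/2^i]$. Put $b_k=-A+2k-1$ for $1\le k\le A$. Then $g_s$ is linear on $[b_k-1,b_k+1]$, and $g_s(b_k)$ is one of the numbers $c_j$.

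Let $\sigma_0$ select the better option of every controlled variable at $\xi(-A)$. This is the second option for $P_1$ and the first option for all the others. Thus $\xi(-A)\in X(\sigma_0)$.

### 5.2 The Factor $n$ is Essential

**Theorem 5.1** *In $U(r,s,\frac12)$ every stable strategy is optimal. From $\sigma_0$, the optimum can be reached by at most $2^s+2n$ attractive single switches through mixed strategies. Every sequence of safe pure switches that reaches it, single or not, has length at least $r2^s$.*

**Proof.** The first assertion is Lemma 4.1(2).

*Pure switches.* Let $g_s(b_k)=c_j$. By (4), the first option of $y_j$ forces $g_s(z)\ge c_j-\frac12$, and the second forces $g_s(z)\le c_j+\frac12$. So for no pure $\sigma$ does the range of $z$ on the convex set $X(\sigma)$ contain $[b_k-1,b_k+1]$.

It follows that $z<b_1+1$ at $\operatorname{val}(\sigma_0)$. Since $b_k+1=b_{k+1}-1$, induction gives $z<b_{k+1}+1\le A$ after $k<A$ safe pure switches. At the optimum $z=A$.

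*Mixed switches.* Put $\varepsilon=1/(2s+2)$. For $\zeta$ from $-A$ to $A$, consider the path
$$z=\zeta,\quad P_i=\zeta+g_i(\zeta)-i\varepsilon,\quad N_i=\zeta-g_i(\zeta)-i\varepsilon,\quad y_j=\zeta-\tfrac12.$$
It starts below $\xi(-A)\le\operatorname{val}(\sigma_0)$ and satisfies all compulsory constraints. The better option of $P_i$ always has slack $\varepsilon$. It changes at the $2^{i-1}$ zeros of $g_{i-1}$. The even mixture for $y_j$ is the constraint $y_j\le(P_s+N_s)/2$, which also has slack $\varepsilon$ throughout.

This is a strict schedule with $r+2^s-1$ changes. By Lemma 3.2, at most that many attractive single switches bring $z$ to $A$. Now go through $P_1,\dots,P_s,y_1,\dots,y_r$, and switch each to its best option if that is attractive. After at most $n$ further switches the value is $\xi(A)$. □

If $2\log_2n\le s=o(n)$, the ratio of the two lengths is $(1-o(1))n$. So the bounds $nk$ in Theorems 3.4 and 3.5 are asymptotically tight. For $r=1$, Theorem 3.4 also shows that mixed strategies need at least $2^{n-1}/n$ safe switches on this system.

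### 5.3 Exponentially Many Flat Switches

**Theorem 5.2** *For $n\ge2$, safe switches can lead from $\sigma_0$ to the optimum of $U(1,n-1,0)$. Every such sequence, mixed or pure, contains at least $2^{n-1}$ switches that are not attractive.*

**Proof.** The segment from $\operatorname{val}(\sigma_0)$ to $\xi(-A)$, followed by the path $\xi$ up to $\xi(A)$, lies in $X$. Theorem 3.4 gives the first assertion.

Here $s=n-1$ and $c_1=0$, so the $2^{n-1}$ points $b_k$ are the zeros of $g_s$ in $[-A,A]$. On $X(\sigma_0)$ we have $g_s(z)\ge0$, and convexity gives $z\le b_1$. Given a sequence of safe switches to the optimum, join $\xi(-A)$ and the successive values by segments. The result is a nondecreasing path in $X$.

Fix a zero $b=b_k$, and let $w$ be the last point of the path with $z=b$. On $X$ we have $z\le y_1\le\max(P_s,N_s)$. By (4), just to the left of $b$ one particular variable among $P_s,N_s$ must be at least $z$. Just to the right of $b$ the other must be. Monotonicity and continuity of the path show that both are at least $b$ at $w$. With (4), this gives
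$$P_s=N_s=y_1=z=b\quad\text{at }w.$$

Adding the constraints of $P_i$ and $N_i$ gives $P_i+N_i\le P_{i-1}+N_{i-1}$ on $X$. The inequality is strict if some option of $P_i$ is strict. Since $P_0+N_0\le2b=P_s+N_s$ at $w$, no option of any controlled variable is strict at $w$. Now $w$ lies on the segment of the switch that first takes $z$ above $b$, and it is not the upper endpoint. By Lemma 2.3, this switch is not attractive.

Distinct zeros give distinct switches. Otherwise $P_s=N_s=z$ would hold on a whole segment between two zeros, which (4) forbids. □

## 6 Discretization

In this section we count discretization steps in the game classes of [5]. For unit coefficients, the answer depends on whether zero-weight loops are present.

### 6.1 When Discretization is Harmless

The following is the standard uniqueness argument.

**Proposition 6.1** *Suppose that in every constraint the coefficients sum to less than $1$, or that the system is a bounded LSP instance without zero-weight cycles. Then every stable strategy is optimal, so discretization never changes the value.*

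**Proof.** The point $x^*$ is a fixed point of $F$, since $F(x^*)\ge x^*$ also lies in $X$. It suffices to show that there is no other.

Suppose $x,y$ are fixed points with $\Delta=\max_v(x_v-y_v)>0$, and let $v$ attain the maximum. Take the largest right-hand side at $x$ if $x_v$ is controlled, and the smallest at $y$ otherwise. This right-hand side $\ell$ satisfies $x_v\le\ell(x)$ and $y_v\ge\ell(y)$. Hence $\ell(x)-\ell(y)\ge\Delta$, which is impossible if its coefficients sum to less than $1$.

In an LSP instance it follows that $\ell(x)=x_u+w$, that $u$ also attains the maximum, and that $y_v=y_u+w$. Repeating the argument from $u$ produces a zero-weight cycle. □

### 6.2 Zero-Weight Loops Force Exponentially Many Steps

**Theorem 6.2** *For every $n\ge1$ there is a bounded LSP instance with $4n+2$ vertices and integer weights of absolute value at most $2^{n+1}$. It has $n$ controlled vertices, each with three options, and an admissible pure strategy with the following property. Some run from this strategy reaches the optimum, and every run that does so makes exactly $2^n-1$ discretization steps.*

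We build a binary counter from copies of the example in the introduction. Put $w_i=2^{n+2-i}$ for $1\le i\le n+1$, so that $w_n=4$. The compulsory constraints are $x_0\le0$, $a_1\le x_0+w_1$, and, for $1\le i\le n$,
$$\begin{aligned}
a_{i+1}&\le a_i+w_{i+1}, & p_i&\le a_i, & q_i&\le x_{i-1},\\
a_{i+1}&\le x_{i-1}+w_{i+1},\qquad & p_i&\le x_i,\qquad & q_i&\le x_i.
\end{aligned}$$
The controlled variables are $x_1,\dots,x_n$. Each has two *loop* options, $x_i\le p_i$ and $x_i\le q_i$, and a *trigger* option $x_i\le e_i$. Here $e_i$ abbreviates
$$e_i=x_n-w_{i+1}+1\quad(i<n),\qquad e_n=a_{n+1}-1.$$

Call $a_i$ and $x_{i-1}$ the *inputs* of $x_i$. A pure loop option makes $x_i$ equal to the corresponding input. But no mixture of loop options alone is ever attractive, since $p_i,q_i\le x_i$.

For $\beta\in\{0,1\}^n$, set $\beta_0=0$. Let $\sigma_\beta$ select $p_i$ if $\beta_i\ne\beta_{i-1}$, and $q_i$ otherwise. Define
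$$l_i=\sum_{1\le j<i}\beta_jw_{j+1},\qquad u_i=l_i+w_i.$$

**Lemma 6.3** *The system is bounded, every $\sigma_\beta$ is admissible, and $\sigma_{1\cdots1}$ is optimal. At $\operatorname{val}(\sigma_\beta)$ the following hold.*

1. *The inputs of $x_i$ have the values $l_i$ and $u_i$. We have $x_i=l_i$ if $\beta_i=0$, and $x_i=u_i$ if $\beta_i=1$.*
2. *If $j$ is the last position with $\beta_j=0$, then $e_j=x_j+1$. For every other $j$ we have $e_j\le x_j-3$.*

**Proof.** On $X$ we have $a_1\le w_1$ and $a_2\le w_2$. Induction then gives $a_i\le w_1-w_i$ for $i\ge2$. Suppose $M=\max_ix_i>w_1$, and take the least $i$ with $x_i=M$. Then $p_i\le a_i<M$, $q_i\le x_{i-1}<M$, and $e_i<M$. So no option of $x_i$ holds, a contradiction. Hence all $x_i\le w_1$, and $X$ is bounded above.

Under $\sigma_\beta$ the greatest solution is computed level by level, with $x_i$ equal to the selected input. We prove (1) by induction, together with the claim that $a_i$ is the larger input exactly when $\beta_{i-1}=0$. The first inputs are $a_1=w_1$ and $x_0=0$.

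Given the claim for $i$, the strategy selects the larger input exactly when $\beta_i=1$. Also $a_{i+1}=l_i+w_{i+1}$. If $\beta_i=0$, then $x_i=l_{i+1}$ and $a_{i+1}=u_{i+1}$. If $\beta_i=1$, then $a_{i+1}=l_{i+1}$ and $x_i=u_{i+1}$. This completes the induction. For $\beta=1\cdots1$ all the upper bounds of the first paragraph are attained, so this strategy is optimal.

For (2), the case $j=n$ follows from $e_n=l_n+1$ and $u_n=l_n+4$. Let $j<n$. We have
$$u_{k+1}=u_k-(1-\beta_k)w_{k+1},\qquad x_n=u_n-4(1-\beta_n).$$
So $u_{j+1}-x_n$ is a nonnegative multiple of $4$. It is zero exactly when $\beta_{j+1}=\dots=\beta_n=1$.

If $\beta_j=0$, then $x_j=u_{j+1}-w_{j+1}$, so $e_j-x_j=1-(u_{j+1}-x_n)$. If $\beta_j=1$, then $x_j=u_{j+1}$, so $e_j-x_j\le1-w_{j+1}\le-3$. □

Thus only the variable at the last zero of $\beta$ can be switched. The next lemma shows that switching it does not unlock any other variable.

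**Lemma 6.4** *Let $\beta\ne1\cdots1$, and let $i$ be the position of its last zero. Let $\lambda$ agree with $\sigma_\beta$ except at $x_i$. There let it put weight $\alpha>0$ on the trigger, $\mu$ on the loop selected by $\sigma_\beta$, and $\nu$ on the other loop. Then $\lambda$ is admissible, and at $\operatorname{val}(\lambda)$*
$$e_i=l_i+1,\qquad x_i=l_i+\frac{\alpha}{\alpha+\mu}.$$
*No variable other than $x_i$ has an attractive switch.*

**Proof.** At $\operatorname{val}(\sigma_\beta)$ we have $p_i=q_i=x_i=l_i$ and $e_i=l_i+1$. So $\sigma_\beta\to\lambda$ is attractive, and no value decreases.

The variables $x_0,\dots,x_{i-1}$ and $a_1,\dots,a_{i+1}$ are bounded by the same constraints as before, none of which involves $x_i$. They keep their values. If $i<n$, the unchanged choices give $x_n\le\dots\le x_{i+1}\le a_{i+1}$. These were equalities before, so these variables keep their values too. In either case $e_i=l_i+1$.

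By Lemma 2.1, and since $x_i\ge l_i$,
$$x_i=\alpha(l_i+1)+\mu l_i+\nu\min(x_i,u_i).$$
Bounding the minimum by $x_i$ gives $x_i\le l_i+\alpha/(\alpha+\mu)<u_i$. So the minimum is $x_i$, and equality holds.

Thus $x_i$ rises by at most $1$, and no other $x_j$ changes. By tightness every $a_j$, and hence every $e_j$, rises by at most $1$. Lemma 6.3(2) now gives $e_j<x_j$ for all $j\ne i$. □

**Proof of Theorem 6.2.** Start from $\sigma_{0\cdots0}$. Suppose a run is at $\sigma_\beta$ with $\beta\ne1\cdots1$, and let $i$ be the position of the last zero. Every attractive switch puts positive weight on a trigger. By Lemmas 6.3 and 6.4, all further strategies up to the next discretization therefore have the form described in Lemma 6.4. None of them is optimal, since $x_i\le l_i+1<w_1$.

Such a strategy is stable exactly when $\mu=0$. If it is the pure trigger, the run cannot continue. Otherwise a discretization step selects either the trigger, after which the run again cannot continue, or the other loop.

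Let $\beta+1$ be the binary successor of $\beta$, with $\beta_n$ least significant. It is obtained by flipping bits $i,\dots,n$. So $\sigma_{\beta+1}$ differs from $\sigma_\beta$ exactly in selecting the other loop at $x_i$.

Hence a run that reaches the optimum passes through all $2^n$ strategies $\sigma_\beta$ in order, with one discretization step between consecutive ones. It ends at the stable pure strategy $\sigma_{1\cdots1}$. Taking $\alpha=\nu=\frac12$ each time, and then rounding to the loop, gives such a run. □

### 6.3 Arbitrary Flat Switches Suffice for Games

Theorem 6.2 uses the fact that discretization can select only options of positive weight. Without this restriction, the folklore bound of $n$ switches for games applies. It also follows from the Tracking Lemma.

**Proposition 6.5** *Suppose that in every constraint the coefficients sum to at most $1$. Then at most $n$ safe single pure switches lead from any admissible pure strategy to the optimum.*

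**Proof.** Let $\sigma$ be the given strategy, with value $y$, and let $\sigma^*$ be a pure optimal strategy. The assumption gives $x^*-t\mathbf 1\in X(\sigma^*)$ for all $t\ge0$. As $t$ decreases from a large value to $0$, the point $y\vee(x^*-t\mathbf 1)$ moves in $X$ from $y$ to $x^*$. Schedule $\sigma_i$ while $y_i>x_i^*-t$, and $\sigma_i^*$ afterwards. Each variable changes at most once, and Lemma 3.2 applies. □

By Theorem 5.2, one constraint with coefficient $2$ raises this bound from $n$ to at least $2^{n-1}$.

## 7 Conclusions

Our results leave the following questions.

1. With three or more options per variable, the largest possible gain from mixed switches lies between $(1-o(1))n$ and $2n$. What is the right constant?

2. For games, short sequences of safe switches always exist, so our arguments do not rule out a fast interior point rule there. Does a natural rule, such as moving every choice a fixed fraction toward its best option, find a short sequence?

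3. We have treated switches that keep the current value feasible. A switch can also be profitable without being safe [5, Section 4.1.4]. How do pure and mixed strategies compare when all profitable single switches are allowed?
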